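# Quantum speedup and its limit for first-hit learning agents on reversible networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can an agent that performs the first action it meets in its memory be made faster by quantum mechanics, without changing what it does? In projective simulation this is the *standard* agent, whereas the known generic speed-up concerns a different, *reflecting* agent. We answer the question for reversible memory networks, accessed through quantum diffusion and check operators, with the coherent stationary state available. Suppose that the classical agent deliberates for at most $H$ steps on average, and that the network mixes within $t\le H$ steps. The worst-case number of calls needed to reproduce its action distribution, to a fixed error below $1/2$, is then $\sqrt H+t$ up to logarithmic factors. Thus the wait for an action is shortened quadratically, but one classical mixing time must in general be paid.

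## I. INTRODUCTION

A projective simulation (PS) agent stores its experience in a network of *clips*, and deliberates by a random walk on that network [1]. In the standard model, the walk starts at the clip of the current percept, and the first action clip it reaches is performed.

Paparo, Dunjko, Makmal, Martin-Delgado and Briegel [2] stressed that a quantum version of an agent must preserve its behavior, that is, the distribution of its actions. They achieved this, with a quadratic speed-up, for reflecting agents, which sample the stationary distribution of a reversible network conditioned on the flagged actions. Their construction assumes that the coherent stationary state is available. It also covers standard agents whose percepts are wired directly to actions. For deeper networks, standard agents have been emulated step by step in quantum systems, without a speed-up [3].

This leaves a basic question. Was the change of model necessary, or would the same resources have accelerated the standard agent? We show that, for reversible networks, the answer is governed by the mixing time. We construct a quantum standard agent whose cost is the *sum* of the mixing time and the square root of the classical deliberation time. We then prove that neither term can be improved, apart from logarithms.

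## II. FIRST HITS AND QUANTUM WALKS

Why should the first action be harder to obtain than any action? Starting from the stationary state, quantum walks find *some* marked vertex in about the square root of the stationary hitting time [4–7]. The vertex found is, however, not distributed as the classical first hit. Informally, a quantum walk places hitting probabilities in amplitudes, and measurement squares them.

The closest earlier work is that of Apers and Piddock [8], who sample the first-hit distribution by repeatedly sampling electric flows, and obtain a quadratic speed-up on trees. Apers, Roland and Zhang [9] improved the general cost to $\tilde O(\sqrt{H\cdot\mathrm{EHT}})$. Here EHT, the electric hitting time, can be as large as order $H$. These algorithms do not use the stationary state. With that state, one can instead apply amplitude amplification [10] to classical trajectories whose length is about the mixing time $t$. This costs $\tilde O(\sqrt{Ht})$.

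Our algorithm replaces such products by a sum. For example, at $t=\sqrt H$ it costs $\tilde O(H^{1/2})$, while amplifying trajectories costs $\tilde O(H^{3/4})$. To our knowledge, no lower bound beyond that of unstructured search was known when the stationary state is available.

## III. QUANTUM AGENTS BASED ON STANDARD PROJECTIVE SIMULATION

### A. The standard PS agent model

A network consists of an ergodic reversible transition matrix $P$ on a finite set of clips, a nonempty set $M$ of action clips, and a percept clip $s$. Let $\pi$ be the stationary distribution, $(X_i)$ the walk, and $\tau=\min\{i\ge0:X_i\in M\}$. The behavior of the standard agent is the *first-hit distribution*
$$h_s(x)=\Pr_s(X_\tau=x).$$
We write $h_\pi$ when the walk starts from $\pi$.

We assume that upper bounds $H\ge \mathbb E_s\tau$ and $t\ge t_{\rm mix}$ are known, with $H,t\ge1$. The quantum agent may apply the diffusion operator of $P$, check whether a clip is an action, and prepare $|\pi\rangle=\sum_x\sqrt{\pi(x)}|x\rangle$. Its *internal time* is the number of such calls.

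### B. Quantum speed-up of standard PS agents

Most of a long deliberation is forgotten before an action is reached. It therefore suffices to sample a stationary trajectory, somewhat longer than the mixing time, conditioned on visiting $M$. We use a quantum walk to land in the middle of such a trajectory, and classical walks to complete it.

Call a walk *geometric* if it stops with probability $\lambda=1/L$ before each step. For a target error $\eta$ we will take $L=\tilde O(t/\eta)$. Let $N$ count the visits of a trajectory to $M$, including time zero. For logarithmically many scales $\sigma_j=2^{-j}$, define
$$a_j(x)=\mathbb E_x\big[(1+\sigma_j)^{-N}\big],\qquad W(j,x)=\frac{\sigma_j}{\lambda}\,\pi(x)\,a_j(x)^2\,\mathbf 1_M(x), \tag{1}$$
where the expectation is over a geometric walk from $x$.

---

**Protocol 1.** The parameters $t_0,L,m$ and the number of scales are fixed in the Appendix, section C.

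1. **Walk:** Generate $X_0,\dots,X_{t_0-1}$ classically from $s$. If an action occurs, output the first one.
2. Otherwise repeat the following until a trajectory is accepted.
   - (a) **Propose:** Use a quantum walk to draw $(j,x)$ with probability proportional to $W(j,x)$.
   - (b) **Extend:** Run two independent geometric walks from $x$. Reverse the first and join them into a trajectory $\omega$. Reject unless $2^j\le N(\omega)<2^{j+1}$.
   - (c) **Correct:** Let $b$ be the average of $a_j^2$ over the visits of $\omega$ to $M$. Toss a coin of bias $b$ until it succeeds, but at most $m$ times. If $Y$ tosses were made, accept with probability $2^jY/(mN)$.
3. Output the first action on the accepted trajectory.

---

The square in (1) is the bias introduced by measurement. It is also the success probability of an experiment with two classical walks, and step (c) uses this fact to cancel it. Theorem 1 shows that the protocol reproduces $h_s$ to error $\eta$ in internal time $\tilde O(\eta^{-4}(\sqrt H+t))$.

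Step (a) combines interpolated walks [6] with quantum fast-forwarding [11], as Ambainis, Gilyén, Jeffery and Kokainis did for search [7]. Step (b) resembles shooting in transition path sampling [12]. Step (c) adapts the coverage correction of Karp, Luby and Madras [13].

### C. The mixing time cannot be saved

One might expect the classical part of the protocol to admit its own quadratic speed-up. Theorem 2 rules this out in the access model above. It gives a family of networks with uniform $\pi$, on which the standard agent mixes and decides within time $t$, and picks a rewarded action with probability at least $0.99$. Any quantum agent making $o(t/\log t)$ calls picks one with probability at most $0.01$ on some network of the family.

In these networks the actions lie at the ends of three hidden corridors. The corridors differ in their sizes and in a parameter $u\in\{0,g,1\}$ at their entrances. The classical agent weights each corridor by its size times $u$. We show that a fast quantum agent can only produce amplitudes that are, up to a small error, *affine* in $u$. It therefore weights each corridor by its size times $\|\alpha+u\alpha'\|^2$, for some vectors $\alpha,\alpha'$. For suitable sizes, the first weighting selects the middle corridor and the second never does.

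Hiding a small chain in a large random graph goes back to Childs et al. [14]. Our bookkeeping of calls is a variant of Zhandry's recording method [15]. The main new ingredient is the approximately invariant space of affine amplitudes.

## IV. DISCUSSION

We have determined, up to logarithms, the worst-case quantum cost of standard deliberation on reversible networks with the stationary state available. The speed-up is quadratic for $t\le\sqrt H$, shrinks as $t$ grows, and disappears at $t=H$. The passage to reflecting agents in [2] was therefore necessary for a generic speed-up, but it can be avoided when the memory mixes quickly.

The results have several limitations. Our cost is polynomial in $1/\eta$, while that of the reflecting agent is logarithmic. The lower bound concerns diffusion and check operators, and we do not claim it for agents that can read the edge lists of the network. Finally, the protocol does not return the whole path from the percept. It thus preserves a learning process when the update rule depends only on the percept, action and reward, and keeps the network reversible.

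## V. APPENDIX

### A. Formal definitions

Distances between distributions are in total variation. The mixing time $t_{\rm mix}$ is the least number of steps after which the walk is within $1/4$ of $\pi$ from every start.

Let $|0\rangle$ be a blank state orthogonal to all clips, and let $|p_i\rangle=\sum_j\sqrt{P(i,j)}|j\rangle$. The agent has three primitives, each available with a control.

- The diffusion operator $U_P$ is the reflection exchanging $|i\rangle|0\rangle$ with $|i\rangle|p_i\rangle$ for every $i$.
- The check operator flips the sign of the clips in $M$.
- The preparation operator is the reflection exchanging $|0\rangle$ with $|\pi\rangle$.

All other operations are independent of $P$ and $M$. The upper bound works equally with any other unitaries that prepare these states, given their inverses. A classical step costs one diffusion and one check.

### B. Classical and quantum walk tools

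We use the following known facts.

**(F1)** After $l\,t_{\rm mix}$ steps, the distance from $\pi$ is at most $2^{-l}$ [16, Ch. 4].

**(F2)** In an irreducible reversible chain, the largest expected hitting time $t_{\rm hit}$ between two states is at most the sum of $1/(\pi(x)P(x,y))$ over the edges $\{x,y\}$. If $P(x,x)\ge1/2$ for all $x$, then $t_{\rm mix}\le2t_{\rm hit}+1$ [16, Ch. 10].

**(F3)** If a circuit prepares a state with a flagged component of norm $\alpha>0$, the normalized component can be obtained with an expected $O(1/\alpha)$ uses of the circuit and its inverse [10].

**(F4)** If $S$ is a Hermitian unitary and $V$ is an isometry, then $V^\dagger[S(2VV^\dagger-I)]^lV=T_l(V^\dagger SV)$, where $T_l$ is the Chebyshev polynomial [7, 11].

### C. Behavioral equivalence of classical and quantum standard agents

**Theorem 1 (Quantum standard agents).** *Let $(P,M,s)$ be an ergodic reversible network, with known bounds $H\ge\mathbb E_s\tau$ and $t\ge t_{\rm mix}$. With the primitives of section A, one can sample within distance $\eta$ of $h_s$ using*
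$$O\big(\eta^{-4}(\sqrt H+t)\,\mathrm{polylog}(Ht/\eta)\big)$$
*calls.*

It suffices to obtain error $O(\eta)$ for $\eta\le1/4$. We first analyze step 2, which needs no assumption on mixing.

Fix an integer $L\ge2$. Let $\mathbb P$ be the law of a geometric walk $\omega=(X_0,\dots,X_\zeta)$ started from $\pi$, so that $\mathbb P(\zeta=l)=\lambda(1-\lambda)^l$. Put
$$p=\mathbb P(N\ge1),\qquad J=\lceil\log_2(1+L\ln(1/\eta))\rceil,\qquad m=\lceil(4J/\eta)^2\rceil .$$
The scales are $j=0,\dots,J-1$, and $Z=\sum_{j,x}W(j,x)$.

**Lemma 1 (Proposal).** *For each $j$, the vector $\sum_x\sqrt{W(j,x)}|x\rangle$ can be prepared as a flagged component, to error $\xi$, with $O(\sqrt L\log(1/\xi))$ calls. Moreover,*
$$\frac{\sigma_j}{\lambda}\sum_{x\in M}\pi(x)a_j(x)\le p. \tag{2}$$

*Proof.* Drop the index $j$. Conditioning on the first step gives
$$(1+\sigma\mathbf 1_M)\,a=\lambda+(1-\lambda)Pa. \tag{3}$$
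Averaging over $\pi$ shows that the left side of (2) equals $1-\mathbb E_\pi a$. This is at most $p$, since $1-(1+\sigma)^{-N}\le\mathbf 1[N\ge1]$.

Define
$$D=\mathrm{diag}(\pi)^{1/2}P\,\mathrm{diag}(\pi)^{-1/2},\qquad r=\frac{\lambda}{\lambda+\sigma\mathbf 1_M},\qquad D_\sigma=I-r^{1/2}(I-D)r^{1/2}.$$
With $|a\rangle=\sum_x\sqrt{\pi(x)}a(x)|x\rangle$, Eq. (3) reads $[\lambda r^{-1}+(1-\lambda)(I-D)]|a\rangle=\lambda|\pi\rangle$. Hence
$$r^{-1/2}|a\rangle=R_\sigma r^{1/2}|\pi\rangle,\qquad R_\sigma=\sum_{l\ge0}\lambda(1-\lambda)^lD_\sigma^l .$$
The required vector is therefore $\sqrt{\sigma/(\lambda+\sigma)}\;\mathbf 1_MR_\sigma r^{1/2}|\pi\rangle$. Its diagonal factors are contractions, implemented with $O(1)$ checks.

To implement $R_\sigma$, let $V$ append to $|x\rangle$ a blank register and a qubit with amplitudes $\sqrt{r(x)}$ and $\sqrt{1-r(x)}$. Let $S$ apply $U_P^\dagger\,\mathrm{SWAP}\,U_P$ on the first value of that qubit, and the identity on the second. Then $V^\dagger SV=D_\sigma$.

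As in [11], we have $y^l=\mathbb E\,T_{|B_l|}(y)$, where $B$ is a simple random walk on $\mathbb Z$. Thus $R_\sigma=\mathbb E\,T_{|B_\zeta|}(D_\sigma)$. The geometric tail bound and Hoeffding's inequality give $|B_\zeta|=O(\sqrt L\log(1/\xi))$ except with probability $\xi$. The truncated convex combination is implemented with (F4) and a control register. ∎

**Lemma 2 (Conditioned trajectories).** *Given $p_0\in(0,1]$, step 2 can be run with at most $\tilde O(\eta^{-3}(\sqrt{L/p_0}+L))$ calls so that, whenever $p\ge p_0$, its output is within $O(\eta)$ of $\mathbb P(\,\cdot\mid N\ge1)$.*

*Proof.* Assume first that the proposals are exact. Suppose that $x$ is drawn from $\pi$ and extended as in step (b). By reversibility, the probability of obtaining $\omega$ with its junction at a specified position $i$ is
$$\lambda^2(1-\lambda)^\zeta\,\pi(X_0)\prod_{l<\zeta}P(X_l,X_{l+1})=\lambda\,\mathbb P(\omega). \tag{4}$$
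A trajectory with $1\le N<2^J$ can pass step (b) at exactly one scale $j$. Summing over the junction, it does so with probability $\mathbb P(\omega)\sigma_jNb/Z$. Since $\mathbb EY=(1-(1-b)^m)/b$, a round accepts $\omega$ with probability
$$\frac{\mathbb P(\omega)\,[1-(1-b)^m]}{mZ}. \tag{5}$$

We show that the numerators in (5) miss little of the mass $p$. By memorylessness,
$$\mathbb P(N\ge2^J)\le p(1-\lambda)^{2^J-1}\le\eta p.$$
Next, let two geometric walks from $x\in M$ have visit counts $N_1,N_2$, so that $N=N_1+N_2-1$. If $N<2^{j+1}$, then $(1+\sigma_j)^{-N_1-N_2}\ge e^{-2}$. By Markov's inequality, this has probability at most $e^2a_j(x)^2$. Together with (4), we obtain for every $f\ge0$
$$\mathbb E\Big[\frac{\mathbf 1[2^j\le N<2^{j+1}]}{N}\sum_{i:X_i\in M}f(X_i)\Big]\le e^2\sum_xW(j,x)f(x). \tag{6}$$
Take $f=(1-a_j^2)^m$. Convexity, the bound $a(1-a^2)^m\le(2em)^{-1/2}$, and (2) give
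$$\mathbb E\big[\mathbf 1[2^j\le N<2^{j+1}]\,(1-b)^m\big]\le4p/\sqrt m\le\eta p/J.$$
The total missing mass is at most $2\eta p$. The accepted trajectory is therefore within $2\eta$ of the conditional law.

We now count calls. Eq. (2), and Eq. (6) with $f=1$, give
$$e^{-2}(1-\eta)p\le Z\le Jp.$$
By (5), the expected number of rounds is at most $2mJ$. To make a proposal, apply Lemma 1 to a uniform superposition of scales and use (F3). This costs an expected $O(\sqrt{JL/p}\,\log(1/\xi))$ calls. An extension costs an expected $O(L)$.

To toss the coin, choose a uniformly random visit of $\omega$ to $M$, run two fresh geometric walks from it, and succeed with probability $(1+\sigma_j)^{-N_1-N_2}$. This also costs an expected $O(L)$. A round with $Y$ tosses accepts with probability at least $Y/(2m)$. By Wald's identity, the expected total number of tosses is then at most $2m$.

The expected cost is thus $\tilde O(\eta^{-2}(\sqrt{L/p_0}+L))$. Aborting at $1/\eta$ times this bound adds error at most $\eta$. Finally, an inexact proposal is within distance $O(\xi\sqrt{J/p_0})$ of an exact one. Choosing $\xi=\eta\sqrt{p_0}/(mJ^{3/2})$ makes the resulting total error $O(\eta)$. ∎

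*Proof of Theorem 1.* Take $t$ to be an integer, and set
$$t_1=t\lceil\log_2(1/\eta)\rceil,\qquad L=\lceil t_1/\eta\rceil,\qquad t_0=2t_1\lceil\eta^{-1}\ln(1/\eta)\rceil,$$
$$l_0=\lceil H/\eta\rceil,\qquad p_0=(\eta/e)\min\{1,L/l_0\}.$$
Then $\sqrt{L/p_0}=O((\sqrt H+\sqrt{t_1})/\eta)$, and Lemma 2 gives the stated cost.

By (F1), any $t_1$ or more steps bring the walk within $\eta$ of $\pi$. Let $\Phi(l)=\Pr_\pi(\tau<l)$. Stationarity makes $\Pr_\pi(\tau=l)$ nonincreasing, so $\Phi$ is concave, with $\Phi(0)=0$. We distinguish three cases.

*Case 1: $\Phi(t_1)>2\eta$.* Each block of $2t_1$ steps visits $M$ with conditional probability at least $\eta$. Step 2 is then reached with probability at most $\eta$.

*Case 2: $\Phi(l_0)<\eta$.* Step 2 is reached with probability at most
$$\Pr_s(\tau\ge l_0)+\Pr_s\big(\text{a visit to }M\text{ in }[t_0,t_0+l_0)\big)\le3\eta .$$
In these two cases the error is $O(\eta)$, whatever step 2 returns.

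*Case 3: $\Phi(t_1)\le2\eta$ and $\Phi(l_0)\ge\eta$.* Concavity gives $p\ge(1-\lambda)^{L-1}\Phi(L)\ge p_0$. Step 3 therefore samples, to error $O(\eta)$, the law $\hat h$ of $X_\tau$ for a stationary walk conditioned on $\tau\le\zeta$.

Continue this walk indefinitely. Without the conditioning, its first action and its first action after time $\zeta$ both have law $h_\pi$. They coincide on $\{\tau>\zeta\}$, so they have the same law on $\{\tau\le\zeta\}$. On the latter event, $\zeta-\tau$ is geometric and independent of the walk. It is smaller than $t_1$ with probability at most $\eta$. Hence $X_{\zeta+1}$ is conditionally within $2\eta$ of $\pi$, and $\|\hat h-h_\pi\|\le2\eta$.

The classical agent visits $M$ during $[t_0,t_0+t_1)$ with probability at most $\Phi(t_1)+\eta\le3\eta$. Outside this event, if $\tau\ge t_0$, it outputs the first action at or after time $t_0+t_1$. Given $X_0,\dots,X_{t_0}$, that action has a law within $\eta$ of $h_\pi$. The two agents therefore differ by $O(\eta)$. ∎

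### D. Behavior of quantum agents faster than the mixing time

**Theorem 2 (Lower bound).** *For every $\eta\in(0,1/2)$ there is $c>0$ such that, for all sufficiently large $t$, there is a finite family of networks on a common set of $t^{O(1)}$ clips, each with a subset $M^*\subset M$, with the following properties.*

1. *$P$ is symmetric and ergodic, $t_{\rm mix}\le t$, $\mathbb E_s\tau\le t$, and $\pi(M)\ge c/\log t$.*
2. *Both $h_s(M^*)$ and $h_\pi(M^*)$ are at least $1-\eta$.*
3. *Every quantum agent making at most $ct/\log t$ calls to the diffusion and check operators outputs a clip of $M^*$ with probability at most $\eta$, on some network of the family.*

Since $\pi$ is uniform, preparations of $|\pi\rangle$ are free. It suffices to prove the theorem for $\eta\le1/10$ with $6\eta$ in place of $\eta$. At the cost of a factor of two, we may take the agent to be a unitary circuit with a fixed sequence of $T$ controlled calls. Below, $T$ is large and implicit constants may depend on $\eta$.

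#### 1. The chain of types

Set
$$k=1+\lceil5\ln T\rceil,\qquad \gamma=\frac{k-1}{e^2T},\qquad \beta=\frac\eta k,\qquad g=\eta^2,$$
$$\nu(g)=\eta,\qquad \nu(1)=\eta^4,\qquad \nu(0)=1-\eta-\eta^4 .$$
There are two types $A,B$ of *level* $0$. There are also corridor types $(u,\ell)$ of level $\ell$, for $u\in\{0,g,1\}$ and $1\le\ell\le k$. Their weights are
$$w(A)=1-2\eta,\qquad w(B)=\eta,\qquad w(u,\ell)=\eta\,\nu(u)/k.$$

Define a chain $K$ on the types as follows. It moves to each adjacent level of the same corridor with probability $\gamma$, and
$$K((u,1),A)=\gamma\beta u,\qquad K((u,1),B)=\gamma\beta(1-u).$$
The reverse moves are fixed by detailed balance for $w$, and the remaining probability is placed on the diagonal. Note that the evolution of the level inside a corridor, including the probability of leaving it, does not depend on $u$.

This chain is irreducible, with diagonal entries at least $1/2$. By (F2), its hitting times are at most
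$$\theta=\lceil7k^2/(\eta^6\gamma)\rceil=O(T\log T),$$
and its mixing time is at most $2\theta+1$.

From $A$, the first corridor entered is $g$ with probability $\eta^3/(\eta^3+\eta^4)\ge1-\eta$. From level $1$, level $k$ is reached before level $0$ with probability $1/(1+(k-1)\beta)\ge1-\eta$. Thus, from $A$, the first type of level $k$ to be reached is $(g,k)$ with probability at least $1-2\eta$.

#### 2. The networks

Let $n=T^{24}$, $d=T^{18}$ and $\rho=d/n$. The kernel $\kappa(a,b)=K(a,b)/w(b)$ is symmetric, and is $O(\log T)$.

Give the clips $1,\dots,n$ independent types $z_i\sim w$, with levels $\ell_i$ and corridor parameters $u_i$. Given the types, include each edge $e=\{i,j\}$ independently with probability $\rho\kappa_e$, where $\kappa_e=\kappa(z_i,z_j)$. Let $x_e$ be its indicator.

Call the outcome *good* if $z_1=A$ and each of the following counts is within a factor $1\pm T^{-4}$ of the value shown:

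- the clips of type $b$: $\;n\,w(b)$;
- the neighbors of $i$ of type $b$: $\;d\,K(z_i,b)$;
- the common neighbors of $i\ne j$: $\;(d^2/n)\,K^2(z_i,z_j)/w(z_j)$.

Given the types of the clips named in it, each count is binomial. Nonzero entries of $K$ are $\Omega(1/(T\log T))$, so each mean is zero or at least $T^9$. By Chernoff's inequality, the outcome is good with probability $1-2\eta-o(1)$.

Our family consists of the good outcomes, with
$$P(i,j)=\frac{x_{ij}}{d(1+T^{-4})}\quad(i\ne j),\qquad s=1,$$
$$M=\{i:\ell_i=k\},\qquad M^*=\{i:z_i=(g,k)\}.$$
The remaining probability, at most $2T^{-4}$, is placed on $P(i,i)$.

From any clip $i$, the type of the next clip has a law within $O(T^{-4})$ of $K(z_i,\cdot)$. The types along the walk can therefore be coupled to the chain $K$ for $O(\theta)$ steps, with failure probability $o(1)$. This has three consequences.

First, every $4\theta$ steps visit $M$ with probability at least $1/2$, so $\mathbb E_s\tau\le8\theta$.

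Second, coupling for $\lceil\theta/\eta\rceil$ steps gives $h_i(M^*)\ge1-3\eta-o(1)$ whenever $z_i=A$. Hence $h_s(M^*)$ and $h_\pi(M^*)$ are at least $1-6\eta$.

Third, by the count of common neighbors, $P^2(i,\cdot)$ is within $o(1)$ of the law obtained by drawing a type from $K^2(z_i,\cdot)$ and then a uniform clip of that type. With the coupling and (F1), this gives $t_{\rm mix}\le3(2\theta+1)+2\le8\theta$.

Choose the largest $T$ with $8\theta\le t$. Then $T=\Omega(t/\log t)$ and $\pi(M)=(1+o(1))\eta/k$. This proves properties 1 and 2.

#### 3. Recording the diffusion steps

Let $\Omega$ be the probability space of all types and edges, not conditioned on being good. We regard the state of the agent as a vector-valued function on $\Omega$. Define
$$\phi_e=\frac{x_e-\rho\kappa_e}{\sqrt{\rho(1-\rho\kappa_e)}},\qquad \phi_G=\prod_{e\in G}\phi_e,$$
where $G$ is a graph on all $n$ clips. Given the types, the $\phi_e$ are independent, with mean $0$ and variance $\kappa_e$. Also $|\phi_e|^2\le1/\rho$. Every function on $\Omega$ has an orthogonal expansion
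$$\psi=\sum_G\phi_GF_G(z),\qquad \|\psi\|^2=\sum_G\sum_z\mu_G(z)\,\|F_G(z)\|^2,$$
where $\mu_G(z)=\prod_iw(z_i)\prod_{e\in G}\kappa_e$.

If $G$ is a forest, then $\mu_G$ is a probability law under which the trees are independent. In each tree, any chosen root has law $w$, and the types propagate outward according to $K$.

Let $E_j$ be the conditional expectation that averages out $z_j$ and all edges at $j$. It kills $\phi_GF$ unless $j$ is isolated in $G$, in which case it averages $F$ over $z_j\sim w$. The $E_j$ are thus commuting projectors.

Consider operators of the form $C=\sum_{i,j}|i\rangle\langle i|\otimes|j\rangle\langle0|\otimes c_{ij}$, and put
$$\mathcal U(C)=I-I\otimes|0\rangle\langle0|-CC^\dagger+C+C^\dagger .$$
If $\|C\|\le1$, then $\mathcal U(C)$ is a contraction, because a singular value $y$ of $C$ gives a block with eigenvalues $1$ and $-y^2$. We compare three choices, with $\phi_{ii}=0$:
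$$C_0:\ c_{ij}=\sqrt{P(i,j)},\qquad C_1:\ c_{ij}=\frac{\phi_{ij}}{\sqrt n},\qquad C_2:\ c_{ij}=\frac{\phi_{ij}E_j}{\sqrt n}.$$
The first gives the true diffusion operator, $\mathcal U(C_0)=U_P$. Since $E_j(\phi_{ij}^2)=1$ for $i\neq j$, we have $\|C_2\|\le1$.

**Lemma 3.** *Replacing every $U_P$ by $\mathcal U(C_2)$ changes the final state, restricted to good outcomes, by $O(1/T)$ in norm.*

*Proof.* On a good outcome, the vectors $(\sqrt{P(i,j)})_j$ and $(\phi_{ij}/\sqrt n)_j$ differ by $O(T^{-2})$. Indeed, the diagonal entry contributes $O(T^{-2})$, the centering $O(\sqrt\rho\log T)$, and the normalizations $O(T^{-4})$. Passing from $C_0$ to $C_1$ in $T$ calls therefore costs $O(1/T)$ on each good outcome.

We compare $C_1$ and $C_2$ on all of $\Omega$. Let $\mathcal F_l$ be spanned by the functions that depend only on the types of at most $l$ clips and the edges among them. This is the spectral subspace of $\sum_j(I-E_j)$ for eigenvalues at most $l$. The check operator, $C_1$, $C_2$ and their adjoints all map $\mathcal F_l$ into $\mathcal F_{l+2}$. For $\psi\in\mathcal F_l$ and each $i$,
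$$\frac1n\sum_j\|\phi_{ij}(I-E_j)\psi\|^2\le\frac1{n\rho}\sum_j\|(I-E_j)\psi\|^2\le\frac ld\|\psi\|^2 .$$
So $C_1-C_2$ has norm at most $\sqrt{l/d}$ on $\mathcal F_l$. By duality, its adjoint has norm at most $\sqrt{(l+2)/d}$ there. Both evolutions stay in $\mathcal F_{4T}$, so they differ by $O(T\sqrt{T/d})=O(1/T)$. ∎

The operators $C_2$ and $C_2^\dagger$ grow and prune leaves:
$$\phi_{ij}E_j(\phi_GF)=\phi_{G+ij}\sum_bw(b)\,F|_{z_j=b}\qquad\text{if } j \text{ is isolated in } G, \tag{7}$$
$$E_j(\phi_{ij}\phi_GF)=\phi_{G-ij}\sum_bK(z_i,b)\,F|_{z_j=b}\qquad\text{if } ij \text{ is the only edge at } j. \tag{8}$$
Both expressions vanish otherwise. The check operator does not change $G$. The modified evolution thus involves only forests with at most $T$ edges.

#### 4. Affine amplitudes

For a tree $\Gamma$, possibly a single clip, let $S_\Gamma\subset L^2(\mu_\Gamma)$ be spanned by two kinds of generators.

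- The functions $\mathbf 1[z_i=A]$ and $\mathbf 1[z_i=B]$, with *support* $\{i\}$.
- For each subtree $\Lambda\subset\Gamma$, the functions
$$\mathbf 1[\ell_i\ge1\text{ for all }i\in\Lambda]\;(\alpha+\alpha'u)\;f\big((\ell_i)_{i\in\Lambda}\big),$$
with support $\Lambda$. Here $\alpha,\alpha'$ are scalars, $f$ is arbitrary, and $u$ is the corridor parameter, which is almost surely constant on $\Lambda$ when the indicator is nonzero.

This space contains the constants. For a forest $G$, let $S_G$ be the tensor product of the spaces of its trees.

**Lemma 4.** *The operations (7) and (8) map $\phi_GS_G$ into $\phi_{G+ij}S_{G+ij}$ and $\phi_{G-ij}S_{G-ij}$, respectively.*

*Proof.* Operation (7) replaces the factor at $j$ by a constant, and generators remain generators when a leaf is added.

In (8), generators whose support avoids $j$ are unchanged. A generator with support $\{j\}$ becomes a function of $z_i$ that is affine in $u$ on each positive level, by the definition of $K$. Such a function is a combination of generators with support $\{i\}$. If the support $\Lambda$ contains both $i$ and $j$, we sum over $\ell_j\ge1$ with weights independent of $u$. This gives a generator with support $\Lambda\setminus\{j\}$. ∎

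It remains to treat the checks. Root $\Gamma$ at a clip $v$. On the event $\ell_v=k$, let $\Lambda_v$ be the largest subtree containing $v$ on which all levels are positive. Let $\mathcal Y$ record $\Lambda_v$, its levels and its parameter $u$. Off this event, let $\mathcal Y$ take a dummy value. Define the orthogonal projector
$$Q_vF=\mathbf 1[\ell_v=k]\;\mathbb E_{\mu_\Gamma}[F\mid\mathcal Y].$$

**Lemma 5.** *Let $\Gamma$ have at most $T$ edges, and let $F\in S_\Gamma$. Then*

(i) $Q_vF\in S_\Gamma$;

(ii) $\|\mathbf 1[\ell_v=k]F-Q_vF\|\le T^{-2}\|F\|$;

(iii) $\|\mathbf 1[z_v=(g,k)]\,Q_vF\|^2\le3\eta\|F\|^2$.

*Proof.* Fix an expansion of $F$ in generators. For $j\ne v$, let $\Gamma_j$ consist of $j$ and its descendants, and let $F_j$ be the sum of the terms supported in $\Gamma_j$. Write $\partial\Lambda$ for the vertices outside $\Lambda$ that are adjacent to it.

If $\ell_j=0$, every generator whose support contains both $j$ and its parent vanishes. On the event $\Lambda_v=\Lambda$ we therefore have
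$$F=F_\Lambda+\sum_{j\in\partial\Lambda}F_j, \tag{9}$$
where $F_\Lambda$ collects the terms supported in $\Lambda$. This part is determined by $\mathcal Y$, and is affine in $u$ for fixed levels. Given $\mathcal Y$, the branches $\Gamma_j$ with $j\in\partial\Lambda$ are independent. In each of them, $z_j=A$ with probability $u$, and $z_j=B$ otherwise.

(i) For $j\in\partial\Lambda$,
$$\mathbb E[F_j\mid\mathcal Y]=u\,\mathbb E[F_j\mid z_j=A]+(1-u)\,\mathbb E[F_j\mid z_j=B].$$
So $Q_vF$ is affine in $u$ once $\Lambda_v$ and its levels are fixed. Moreover, on $\ell_v=k$,
$$\mathbf 1[\Lambda_v=\Lambda]=\prod_{i\in\Lambda}\mathbf 1[\ell_i\ge1]\prod_{j\in\partial\Lambda}\big(1-\mathbf 1[\ell_j\ge1]\big).$$
Expanding the second product writes $Q_vF$ as a sum of generators.

(ii) Let $V_j(u)$ be the variance of $F_j$ under the branch law just described. By (9) and independence, the squared error equals
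$$\sum_{j\ne v}\sum_u\Pr\big(z_v=(u,k),\ j\in\partial\Lambda_v\big)\,V_j(u). \tag{10}$$
The event in (10) implies the event $\mathcal D_{j,u}$ that $\ell_j=0$ and the parent of $j$ has type $(u,1)$.

Given $\mathcal D_{j,u}$, the types along the path from that parent to $v$ follow $K$. For the event in (10) to occur, they must make $k-1$ upward moves in the corridor within $T$ steps. This has probability at most
$$\binom T{k-1}\gamma^{k-1}\le e^{-(k-1)}\le T^{-5}.$$

Now condition on $\mathcal D_{j,u}$ and on all types outside $\Gamma_j$. Then $F-F_j$ is constant, so $F$ has conditional variance $V_j(u)$. Consequently, for each $j$,
$$\sum_u\Pr(\mathcal D_{j,u})\,V_j(u)\le\|F\|^2 .$$
There are at most $T$ values of $j$, so (10) is at most $T^{-4}\|F\|^2$.

(iii) Given $\ell_v=k$, the parameter $u$ has law $\nu$ and is independent of $\Lambda_v$ and its levels. Any affine function $f$ satisfies $f(g)=(1-g)f(0)+gf(1)$. By Cauchy–Schwarz,
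$$\nu(g)|f(g)|^2\le\eta\Big(\frac1{\nu(0)}+\frac{g^2}{\nu(1)}\Big)\sum_u\nu(u)|f(u)|^2\le3\eta\sum_u\nu(u)|f(u)|^2 .$$
Apply this to $Q_vF$ for each value of $\Lambda_v$ and its levels, and average. ∎

#### 5. Proof of property 3

Parts (ii) and (iii) of Lemma 5 bound the norms of linear maps on $S_\Gamma$. They therefore persist under tensoring with the other trees and the workspace of the agent, and under orthogonal sums over $G$ and $v$.

In the evolution with $\mathcal U(C_2)$, replace each check of a clip $v$, which is multiplication by $1-2\cdot\mathbf 1[\ell_v=k]$, by the unitary $I-2Q_v$ on the tree of $v$. The initial state is constant on $\Omega$. By Lemmas 4 and 5(i), the state stays in $\bigoplus_G\phi_GS_G$, tensored with the workspace. All steps are contractions, so by Lemma 5(ii) the replacements change the final state by at most $2/T$.

By Lemma 5(ii) and (iii), the component of this final state in which the output clip has type $(g,k)$ has norm at most $\sqrt{3\eta}+T^{-2}$. With Lemma 3, the true agent satisfies
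$$\mathbb E_\Omega\big[\mathbf 1_{\rm good}\,\Pr(\text{output}\in M^*)\big]\le\big(\sqrt{3\eta}+O(1/T)\big)^2 .$$
Good outcomes have probability at least $0.8-o(1)$. On one of them, the agent therefore succeeds with probability at most $4\eta$. This proves Theorem 2. ∎

### E. Comparison of standard and reflecting agents

**Corollary 1.** *Fix $\eta\in(0,1/2)$ and let $1\le t\le H$. Over ergodic reversible networks with $\mathbb E_s\tau\le H$ and $t_{\rm mix}\le t$, the worst-case number of calls to the primitives of section A needed to sample within distance $\eta$ of $h_s$ is $\tilde\Theta(\sqrt H+t)$.*

*Proof.* Theorem 1 gives the upper bound. Theorem 2, with error parameter $1/4$, gives $\Omega(t/\log t)$ for large $t$. For the other term, take $n=\lfloor H\rfloor$ clips, $P(i,j)=1/n$, and a single unknown action. Then $t_{\rm mix}\le1$ and $\mathbb E_s\tau\le H$. Only the check operator depends on the action, and finding it requires $\Omega(\sqrt n)$ checks [17]. ∎

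To compare with [2], let $\delta$ be the absolute spectral gap and $\epsilon=\pi(M)$. Up to factors of $\log(1/\min_x\pi(x))$, we may take $t=1/\delta$ and $H=1/(\epsilon\delta)$. At fixed error, the upper bounds on the internal times are as follows.

| Agent | Classical | Quantum |
|---|---|---|
| Reflecting [2] | $\tilde O(1/(\epsilon\delta))$ | $\tilde O(1/\sqrt{\epsilon\delta})$ |
| Standard | $\tilde O(1/(\epsilon\delta))$ | $\tilde O(1/\sqrt{\epsilon\delta}+1/\delta)$ |

The two quantum bounds agree when $\epsilon\le\delta$. On the networks of Theorem 2, by contrast, amplitude amplification reproduces the reflecting agent with an expected $O(\sqrt{\log t})$ calls, while the standard agent requires $\Omega(t/\log t)$.
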